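# A Sharp Threshold for Rule-2 Modular Training of Deep Causal Generative Models on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular-DCM (Rahman and Kocaoglu, 2024) trains a deep causal generative model in stages and justifies each stage by rule 2 of do-calculus. Its authors suggest that the largest stage is usually about as large as the largest c-component. We determine how small the largest stage can be, over all schedules that use observational data, keep c-components intact, train each network once and satisfy the rule-2 condition. The graph is an Erdős–Rényi DAG with $n$ variables and mean degree $c$, in which a fixed fraction $\lambda$ of the variables are confounded in disjoint random pairs. Every c-component therefore has at most two variables. We prove that the optimal size of the largest stage jumps from $n^{o(1)}$ to more than $\sqrt n$ at
$$c^*=\log n-2\log\log n+\log(4/\lambda).$$
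At $c^*+x$, for fixed $x>0$, it is $n^{(1+\sqrt{1-e^{-x}})/2+o(1)}$. At $c=\alpha\log n$ with $\alpha>1$, it is asymptotic to $\lambda(1-1/\alpha)^2n$. The $\mathcal H$-graph of Modular-DCM has a stage of linear size as soon as $\alpha>1/2$. In this model, better scheduling can thus raise the density at which stages become linear by a factor of exactly two.

## 1 Introduction

A deep causal generative model (DCM) has one network per variable, wired according to a causal graph. Once it fits the observational distribution, it can sample from every identifiable interventional distribution. Fitting all the networks at once is hard when the variables are high-dimensional. Rahman and Kocaoglu (2024) therefore train them in stages and freeze each stage when it is finished.

As an example, consider $X_1\to X_2\to X_3\to X_4$ with $X_1\leftrightarrow X_3$ and $X_2\leftrightarrow X_4$. To compare generated values of $(X_1,X_3)$ with data, their method needs the network of $X_2$. To do the same for $(X_2,X_4)$, it needs the network of $X_3$. The two c-components must share a stage.

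The benefit of modular training depends on how far such merging spreads. Rahman and Kocaoglu measure the largest stage on random graphs with up to 50 variables. In their complexity evaluation, they state that it usually has the order of the largest c-component. We ask when this holds, and how much a better scheduler could gain.

We consider schedules that obey their rule-2 condition (Definition 3.2), on random DAGs with disjoint confounded pairs (Definition 3.4). Our contributions are as follows.

- We locate the mean degree at which polynomially large stages become unavoidable, to within an additive $o(1)$. We also find the exponent of the optimal stage size on both sides. It jumps from $0$ to $1/2$.
- For denser graphs, we find the limiting fraction of networks that must be trained together. When $c/\log n\to\infty$, one stage contains almost every confounded variable.
- We show that the $\mathcal H$-graph develops a linear stage at half the optimal density. Between the two densities it trains $\Theta(n)$ networks together, while a polynomial-time scheduler needs only $n^{o(1)}$.

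## 2 Related Works

DCMs originate with Kocaoglu et al. (2018) and, with latent confounders, Xia et al. (2021). The closest work is Rahman and Kocaoglu (2024). The rule-2 condition and the merging of cyclically dependent c-components are their ideas, built on the factorization of Tian and Pearl (2002). Later work adapts modularization to federated data (Rahman and Kocaoglu, 2025) or trains auxiliary conditional generators for each query (Rahman, Jordan and Kocaoglu, 2024). We know of no earlier theorem on stage sizes in random graphs.

Our directed edges follow the model of Barak and Erdős (1984). The description of its ancestor sets by a birth process goes back to Simon, Crippa and Collenberg (1993). Pittel and Tungol (2001) proved that the largest such set has a phase transition at $c\sim\log n$. Blanchard et al. (2025) located the appearance of a path from the first vertex to the last at $\log n-\log\log n$. Our threshold is lower, and comes from the interaction of confounding with unusually large ancestor sets. We also use standard branching and sprinkling arguments for random graphs; see Karp (1990) for the directed setting.

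## 3 Background

A causal graph $G$ has acyclic directed edges, together with bidirected edges that represent latent confounders. Its *c-components* are the connected components of the bidirected part. We write $An(R)$ for the ancestors of $R$, including $R$, and $Pa(R)$ for the parents of $R$ outside $R$. The true model is $P$ and the DCM is $Q$.

**Definition 3.1 (Matchable set).** A set $R$ is *matchable* if $R$ and $Pa(R)$ are separated, given the empty set, after all edges out of $Pa(R)$ are deleted.

This is the graphical modularity condition of Rahman and Kocaoglu. By rule 2 (Pearl, 1995), it gives $P(R\mid do(Pa(R)))=P(R\mid Pa(R))$. Observational data can then be used to enforce
$$Q(R\mid do(Pa(R)))=P(R\mid Pa(R)). \tag{1}$$
Sampling the left side runs every network in $R$.

**Definition 3.2 (Schedule).** A *schedule* is an ordered partition $H_1,\dots,H_m$ of the variables into *stages*. Each stage is a union of c-components, and each c-component in $H_k$ lies in some matchable subset of $H_1\cup\dots\cup H_k$. We write $\mathrm{opt}(G)$ for the minimum of $\max_k|H_k|$ over all schedules.

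Modular-DCM uses one matchable set per stage. We allow one per c-component, so our lower bounds cover both choices.

**Definition 3.3 ($\mathcal H$-graph; Rahman and Kocaoglu, 2024).** For distinct c-components $C',C$, let $W=Pa(C)\cap C'$. Draw $C'\to C$ if $W$ and $C$ are not separated after the edges out of $W$ are deleted, that is, if rule 2 fails. Merging cycles gives the *h-nodes*. We write $\mathrm{hn}(G)$ for the number of variables in the largest h-node.

**Definition 3.4 (Random causal graph).** Fix $\lambda\in(0,1]$. The graph $G(n,c,\lambda)$ has vertices $1,\dots,n$. Each edge $u\to v$ with $u<v$ is present independently with probability $c/n$. The bidirected edges form an independent, uniformly random matching with $\lfloor\lambda n/2\rfloor$ pairs.

Logarithms are natural, and *whp* means with probability tending to one.

## 4 Modular Training on Random Causal Graphs

### 4.1 An Optimal Scheduling Algorithm

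For a c-component $C$, let $\mathrm{cl}(C)$ be the set of vertices reachable from $C$ within $An(C)$, moving forward along directed edges or across bidirected edges. Say that $C$ *needs* $C'\ne C$ if $C'$ meets $\mathrm{cl}(C)$. The algorithm takes the strong components of this relation as stages, and puts each stage after those it needs. It runs in polynomial time.

**Proposition 4.1.** *For every causal graph $G$, this algorithm returns a schedule attaining $\mathrm{opt}(G)$.*

*Suppose also that the true model is semi-Markovian with graph $G$, that $P$ is strictly positive, and that the networks can represent the true mechanisms. Then each stage can solve (1) for the sets $R=\mathrm{cl}(C)$ of its c-components, and any sequence of exact solutions gives $Q(V)=P(V)$.*

### 4.2 Intuitive Explanation

This subsection is heuristic. Let $z=\lambda e^c(\log n)^2/n$. A late vertex typically has about $e^c$ ancestors. About $n^{1-w}$ vertices have $w\log n$ times that many. Let $t$ be one of them, confounded with an early ancestor $s$.

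The closure of $\{s,t\}$ follows a directed path toward $t$, crosses a bidirected edge to another ancestor of $t$, and repeats. The part of one path that lies below position $an$ starts $zwa$ new paths on average. Paths toward $t$ merge, so their upper parts are used up first. Growth stops when only the part below $a=1/(zw)$ is still new. The closure then has about $n^{1-1/(zw)}$ vertices.

Each such pair therefore needs about $n^{1-w-1/(zw)}$ others of its kind. This exponent is positive for some $w$ exactly when $z>4$. The smallest such $w$ is $(1-\sqrt{1-4/z})/2$, and the corresponding $n^{1-w}$ pairs set the size of the largest stage.

### 4.3 Main Results

**Theorem 4.2 (Critical window).** *Let $G=G(n,c,\lambda)$, and suppose $\lambda e^c(\log n)^2/n\to z\in(0,\infty)$ with $z\ne4$. Then, in probability,*
$$\frac{\log \mathrm{opt}(G)}{\log n}\longrightarrow
\begin{cases}0,& z<4,\\[2pt] \dfrac{1+\sqrt{1-4/z}}{2},& z>4.\end{cases}$$
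*For $z<4$, the algorithm of Section 4.1 whp gives all but $n^{o(1)}$ c-components a stage of their own.*

Adding directed edges can only enlarge closures, so $\mathrm{opt}$ is monotone in them. Hence, for fixed $\varepsilon>0$, whp $\mathrm{opt}(G)=n^{o(1)}$ whenever $c\le c^*-\varepsilon$, and $\mathrm{opt}(G)>\sqrt n$ whenever $c\ge c^*+\varepsilon$.

**Theorem 4.3 (Linear stages).** *Let $G=G(n,c,\lambda)$ with $c/\log n\to\alpha\in[0,\infty]$.*

1. *In probability, $\mathrm{opt}(G)/n$ tends to $0$ if $\alpha\le1$, and to $\lambda(1-1/\alpha)^2$ if $\alpha>1$.*
2. *Whp, $\mathrm{hn}(G)=o(n)$ if $\alpha<1/2$, and $\mathrm{hn}(G)=\Theta(n)$ if $\alpha>1/2$.*

Proposition 4.1 is proved in Appendix B, Theorem 4.2 in Appendices C–E, and Theorem 4.3 in Appendix F.

## 5 Conclusion

Small c-components do not ensure small training stages, even on typical graphs. In our model, the $\mathcal H$-graph can be improved by a factor $n^{1-o(1)}$ over a whole range of densities. Beyond $c^*$, every rule-2 schedule must train polynomially many networks together.

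## A Limitations and Future Work

Our lower bounds concern the schedules of Definition 3.2. They do not cover retraining, auxiliary generators, interventional data, or losses that do not rest on rule 2. Overlapping confounders and the case $z=4$ remain open. The results are asymptotic, and we do not claim that they predict the 50-variable experiments of Rahman and Kocaoglu.

## B Proof of Proposition 4.1

Let $W=Pa(R)$, and delete the edges out of $W$. The ancestor set of $R$ becomes $R$, and that of $W$ is unchanged. Two sets are separated given the empty set exactly when their ancestor sets are disjoint and no bidirected edge joins those ancestor sets. Since $An(R)=R\cup An(W)$, the set $R$ is matchable exactly when it contains all its children and bidirected neighbours within $An(R)$.

Thus every matchable $R\supseteq C$ contains $\mathrm{cl}(C)$. Also, $\mathrm{cl}(C)$ is matchable, because its ancestor set is $An(C)$. An ordered partition into unions of c-components is therefore a schedule exactly when no c-component needs one in a later stage. This proves optimality.

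For the second claim, call the law of $T$ under intervention on $Pa(T)$ the *kernel* of $T$. We use two facts (Tian and Pearl, 2002; Tian, 2002).

- The kernel of an ancestral subset of $G[T]$ is a marginal of the kernel of $T$.
- The kernel of $T$ is the product of the kernels of the c-components of $G[T]$. When it is positive, it determines each factor.

Solving (1) for $\mathrm{cl}(C)$ therefore makes the kernel of $C$ correct. Doing so for every $C$ gives $Q(V)=P(V)$.

Now suppose that $C'$ was trained in an earlier stage. Each c-component of $G[\mathrm{cl}(C)]$ inside $C'$ is a c-component of $G[C'\cap An(C)]$. Its kernel is determined by that of $C'$, so it is already correct. Hence the true mechanisms of the current stage solve all of that stage's equations. ∎

## C Ancestor Sets in the Random DAG

### C.1 Notation and the Birth Process

Put $L=\log n$, $p=c/n$ and $q=\lambda/n$. We take the edge probability to be $1-e^{-p}$. For $c=O(L)$, this changes $c$ by $o(1)$ and affects no statement. The notation $\tilde O$ hides powers of $L$, whose exponents may depend on fixed constants.

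Write $u\preceq v$ if $u\in An(v)$, and $u\prec v$ if also $u\ne v$. Let $I(u,v)=\{x:u\preceq x\preceq v\}$. Let $A(v)$ and $D(v)$ count the ancestors and descendants of $v$, including $v$. The *time* of $v$ is $\tau(v)=pv$, and its *height* is $h(v)=v/n$.

Start with a set of $j$ vertices larger than $k$. Scan $k,k-1,\dots$, adding each vertex that has a child in the current set. At size $i$, the wait for the next addition is $\lceil E_i/(pi)\rceil$, where the $E_i$ are independent standard exponentials. The time needed to reach size $y$ therefore lies between
$$T\quad\text{and}\quad T+py,\qquad\text{where }T=\sum_{i=j}^{y-1}E_i/i. \tag{2}$$
For $j=1$, we have $\Pr(T\le s)=(1-e^{-s})^{y-1}$. We use three further facts.

**(B1)** The number of ancestors of $v$ in $\{u,\dots,v\}$ is stochastically at most a geometric variable with mean $e^{\tau(v)-\tau(u)}$. It reaches $r$ times this value with probability at most $e^{1-r}$. The same holds for descendants of $u$.

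**(B2)** Let $j\ge L^4$. By Bernstein's inequality, with probability $1-n^{-\omega(1)}$ we have $T=\log(y/j)+O(1/L)$ for all $j\le y\le n$. The size after time $s$ is then at most $(1+o(1))je^s$, with equality when $pje^s\to0$.

**(B3)** Counting paths gives $\Pr(u\prec v)\le pe^{\tau(v)-\tau(u)}$.

### C.2 Uniform Estimates

Through Appendix E, we assume the hypothesis of Theorem 4.2. Thus $qe^c\sim z/L^2$ and $pe^c=O(1/L)$.

Let $\tau_0=20\log L$. The *window* $\mathcal W=\{k_0+1,\dots,n\}$ consists of the last $\lfloor\tau_0/p\rfloor$ vertices. Define the *type* and *mass* of $t$ by
$$w(t)=\frac{|An(t)\cap\mathcal W|}{L^{21}},\qquad m_t(k)=q\sum_{x\preceq t,\;x\le k}A(x).$$
Let $V_1,V_2,V_3$ be the first three consecutive blocks of $\lfloor n/L\rfloor$ vertices.

**Lemma C.1.** *The following hold whp, uniformly over the vertices involved.*

**(a)** *Each count in (B1) is at most $4Le^{\tau(v)-\tau(u)}$. Consequently $w(t)\le4$, and*
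$$\sum_{x\preceq u}A(x)=O(L^3e^{\tau(u)}),\qquad \sum_{x\succeq u}D(x)=O(L^3e^{c-\tau(u)}).$$

**(b)** *$|I(u,v)|=O(L^3)$.*

**(c)** *For all $w\in[0,4]$, there are $\tilde O(n^{1-w})$ vertices of type at least $w$. Of these, $\tilde O(1+n^{1-w-h(u)})$ are descendants of any one vertex $u$. For fixed $w\in(0,1)$, there are at least $n^{1-w-o(1)}$ vertices of type at least $w$.*

**(d)** *For $k\le k_0$, we have $m_t(k)=z\,w(t)\,k/n+o(1)$.*

**(e)** *All but $\tilde O(ne^{-\sqrt L})$ vertices $t$ satisfy $m_t(n)-m_t(k_0)=O((\log L)/L)$.*

**(f)** *Fix $w>0$. Each $t$ of type at least $w$ has at least $n/\tilde O(1)$ ancestors in $V_3$. At least $n/\tilde O(1)$ vertices of $V_2$ have a child among these ancestors.*

*Proof.* **(a)** Use (B1) and a union bound. For the sums, group the vertices $x$ into bands of one time unit.

**(b)** Fix $u\le k<v$, and condition on the edges within each side of $k$. The number of edges from descendants of $u$ up to $k$ to ancestors of $v$ above $k$ is binomial. Its mean is $O(L^2pe^c)=O(L)$, so whp it is $O(L)$ for all $u,k,v$.

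Each vertex of $I(u,v)$ in the unit band ending at $k$ is an ancestor of the tail of such an edge. Each tail has $O(L)$ ancestors in that band. The band ending at $v$ contributes $O(L)$ by (a). Now sum over the $O(L)$ bands.

**(c)** It suffices to prove the upper bounds for multiples of $1/L$. The first follows from (B1) and Markov's inequality.

The second follows from (a) if $w=0$ or $u\in\mathcal W$. Otherwise, condition on the edges within $\mathcal W$ and within its complement. There are $\tilde O(n^{1-w})$ window vertices with a descendant of type at least $w$. Each independently has a parent among the descendants of $u$ below the window, with probability $\tilde O(n^{-h(u)})$. Each has $\tilde O(1)$ descendants. Chernoff's inequality gives the bound.

For the lower bound, make $\lfloor n/L^{30}\rfloor$ trials. In each, start from the largest unused vertex and scan the unused window vertices. Stop on reaching size $\lceil wL^{21}\rceil$ or the end of the window, and declare the vertices found to be used. Only edges into used vertices are revealed, and used vertices occupy $o(1)$ time in total. By (2), each trial reaches that size with conditional probability at least $n^{-w-o(1)}$. Apply Chernoff's inequality.

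**(d)** For $t\notin\mathcal W$, part (a) gives $m_t(n)=o(1)$. So let $t\in\mathcal W$. Cut $\{1,\dots,k_0\}$ into slabs of duration $(1+o(1))/L$.

Consider a slab $S$ whose last vertex has time $\tau_S$. Let $a$ be the number of ancestors of $t$ above $S$. By (B2),
$$a\le(w(t)+o(1))Le^{c-\tau_S},\quad\text{with equality if }\tau_S\ge\tau_0. \tag{3}$$
If $t$ has fewer than $L^4$ window ancestors, pad the starting set to get the upper bound. The lower bound is then trivial.

Let $S_t$ consist of the vertices of $S$ with a child among these $a$ ancestors. Put $A'(x)=\sum_{x'\in S,\,x'\preceq x}A(x')$. Then
$$\sum_{x\in S_t}A(x)\le\sum_{x\in S,\,x\preceq t}A(x)\le\sum_{x\in S_t}A'(x). \tag{4}$$
Condition on the edges within each side of $\max S$. Then $S_t$ contains each vertex of $S$ independently with probability $\rho=1-e^{-pa}$. We have $\rho\le pa$, and $\rho\sim pa$ when $\tau_S\ge\tau_0$.

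By (a), the summands in (4) are $O(L^2e^{\tau_S})$. By Chernoff's inequality, each outer sum equals $(1\pm1/L)\rho$ times the corresponding sum over all of $S$, up to an error $O(L^5e^{\tau_S})$. Whp this holds for all $t$ and $S$. The additive errors contribute $o(1)$ to $m_t$ in total.

Let $\beta_S\le\gamma_S$ be the averages over $S$ of $e^{-\tau_S}A$ and $e^{-\tau_S}A'$. Applying (B2) to disjoint groups of $\lceil L^4\rceil$ vertices of $S$ shows that whp $\beta_S\ge1-o(1)$ for all $S$. The event $x'\preceq x$ is independent of $A(x')$, so (B1) gives $\mathbb E\gamma_S\le1+O(1/L)$. Hence $\mathbb E|\gamma_S-1|=o(1)$ uniformly. Whp, the averages of $|\beta_S-1|$ and $|\gamma_S-1|$ over the slabs are therefore $o(1)$. These averages do not involve $t$.

By (3) and (4), slab $S$ contributes at most $(zw(t)+o(1))\gamma_S|S|/n$ to the mass. If $\tau_S\ge\tau_0$, it contributes at least the same expression with $\beta_S$. The slabs with $\tau_S<\tau_0$ are an $o(1)$ fraction of all slabs. Summing proves (d).

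**(e)** Fix $t$. By (B1), the following hold except with probability $\tilde O(e^{-\sqrt L})$.

- For each integer $i\le\tau_0+1$, the vertex $t$ has at most $\sqrt L\,e^i$ ancestors within time $i$ of it.
- Each window ancestor $x$ of $t$ has $A(x)\le\sqrt L\,e^{\tau(x)}$. Here we use the independence of $A(x)$ and the event $x\preceq t$.

The window then contributes $O(q\tau_0Le^c)=O((\log L)/L)$ to the mass. Apply Markov's inequality.

**(f)** By (B2), $t$ has at least $n/\tilde O(1)$ ancestors of time at least $\tau_0$. Apply Chernoff's inequality to the edges from $V_3$ into this set, and then to the edges from $V_2$ into $An(t)\cap V_3$. ∎

## D The Upper Bound in Theorem 4.2

We write a confounded pair as $(s,t)$ with $s<t$. A singleton is its own closure, and so is a pair with $s\not\prec t$. Nontrivial strong components therefore contain only pairs with $s\prec t$. We bound the number of such pairs by a first moment over the matching, with the DAG fixed.

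### D.1 Caps

If $z<4$, put $w^*=4$. If $z>4$, fix any positive $w^*<(1-\sqrt{1-4/z})/2$. Call $t$ *ordinary* if $w(t)\le w^*$.

On $(0,w^*]$ we have $w+1/(zw)>1$. So we can fix $\eta\in(0,1/8)$ such that $\sigma(w)=\min\{1,(1-2\eta)/(zw)\}$ satisfies
$$w+\sigma(w)\ge1+\eta\qquad\text{for }1/(2z)\le w\le w^*. \tag{5}$$
For $w<1/(2z)$ we have $\sigma(w)=1$. Thus $w+\sigma(w)\ge1$ for every ordinary type.

For ordinary $t$, let $k_t$ be the largest $k\le n$ with $m_t(k)\le1-\eta$. Define
$$\mathrm{Cap}(t)=\{x\preceq t:x>k_t\}.$$
By Lemma C.1(d), cap vertices have height at least $\sigma(w(t))-o(1)$, which is bounded away from zero. Only window vertices have nonempty caps.

**Lemma D.1.** *With $t$ ranging over ordinary vertices:*

1. *$\sum_t|\mathrm{Cap}(t)|=o(n)$.*
2. *Each vertex lies in at most $n^{o(1)}$ caps.*
3. *For each $u$, the sum of $|\mathrm{Cap}(t)|$ over those $t\succeq u$ with $u\notin\mathrm{Cap}(t)$ is at most $n^{1-h(u)+o(1)}$.*

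*Proof.* Group the types into $O(L)$ intervals of length $1/L$. A cap of type $w$ has size at most $n^{1-\sigma(w)+o(1)}$.

For (1), types at least $1/(2z)$ contribute at most $n^{1-\eta+o(1)}$, by (5) and Lemma C.1(c). A cap of smaller type lies in the window and has size $\tilde O(1)$. It is empty unless $t$ is one of the exceptions in Lemma C.1(e).

For (2), a vertex in a cap of type $w$ has height at least $\sigma(w)-o(1)$. By Lemma C.1(c), it has at most $n^{o(1)}$ descendants of that type.

For (3), each cap in the sum lies above $u$, so it also has size at most $n^{1-h(u)+o(1)}$. Type $w$ therefore contributes at most
$$n^{o(1)}\left(n^{1-h(u)}+n^{1-w-h(u)}\,n^{1-\sigma(w)}\right)\le n^{1-h(u)+o(1)}.\qquad∎$$

### D.2 Walks

A *walk* is a sequence $x_0,y_0,x_1,\dots,y_j,x_{j+1}$. Step $i$ chooses $y_i$ and $x_{i+1}$ in one of three ways.

- **Switch:** $y_i$ is ordinary and $x_i\prec x_{i+1}\prec y_i$.
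- **Restart:** $y_i$ is ordinary and $x_{i+1}\in\mathrm{Cap}(y_i)$.
- **Jump:** $y_i\preceq x_{i+1}\preceq t$ and $x_{i+1}\notin\mathrm{Cap}(t)$. Here $t=y_b$, where $b$ is the most recent switch or restart.

Step $0$ is not a jump. We also allow walks with no steps. Each step has weight $\hat q=(1+\eta)q$, and weights multiply. These notions depend only on the DAG.

A walk is *present* if the sets $\{x_i,y_i\}$ are distinct pairs of the matching. It *collides* if $x_{j+1}$ is one of $x_0,y_0,\dots,x_b$, where $b$ is its last switch or restart.

**Lemma D.2.** *Whp, the continuations of any walk have total weight $\tilde O(1)$, uniformly over walks.*

*Proof.* Runs of switches from $x$ have total weight at most
$$\Gamma(x)=\sum_{r\ge0}\ \sum_{x\prec x_1\prec\dots\prec x_r}\ \prod_{i=1}^r\hat qD(x_i).$$
By Lemma C.1(a), $\sum_{x'\succ x}\hat qD(x')=O(Le^{-\tau(x)})$. Thus $\Gamma(x)\le2$ when $\tau(x)\ge2\log L$.

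For any $x$, the descendants of time below $2\log L$ contribute $O(1)$ per unit band to the last sum. Chains among them have total weight at most $e^{O(\log L)}$. Extending such a chain to later times multiplies its weight by $O(L)$. Hence $\Gamma(x)=\tilde O(1)$ for all $x$.

Next we show that $\Psi=\hat q\sum_xA(x)(\Gamma(x)-1)$ tends to zero in probability. By (B1) and (B3), the terms with $r=1$ have expectation at most $\hat q^2n^2pe^c=O(1/L)$.

For $r\ge2$, Lemma C.1(a) lets us replace $\hat qD(x_i)$ by $Ke^{-\tau(x_i)}/L$ for a constant $K$. Successive links of a chain depend on disjoint sets of edges. The expectation is then at most
$$\hat q\,(Kp/L)^r\sum_{x<x_1<\dots<x_r}\ \prod_{i=1}^{r-1}e^{-px_i}\ \le\ \hat qn\,(K/L)^r.$$
Here we used $\sum_{v\ge1} ve^{-pv}\le p^{-2}$ and $\sum_{v\ge1}e^{-pv}\le p^{-1}$. Summing over $r$ gives $\Psi=o(1)$ whp.

A continuation consists of a run of switches followed by blocks. Each block is a jump or a restart, followed by a run of switches. Whatever precedes a block:

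- lone jumps have total weight at most $(1+\eta)m_t(k_t)\le1-\eta^2$;
- jumps followed by at least one switch have total weight at most $\Psi$;
- blocks beginning with a restart have total weight at most $2\hat q\sum_t|\mathrm{Cap}(t)|=o(1)$.

The sum over the number of blocks is thus bounded by a convergent geometric series. ∎

**Lemma D.3.** *Suppose $(s,t)$ lies in a nontrivial strong component. Then some present walk from $x_0=s$, with at most $L^2$ steps, has one of these properties:*

1. *It collides.*
2. *It has $\lfloor L^2\rfloor$ steps.*
3. *Its last vertex is matched to a non-ordinary vertex, by a pair it has not used.*

*Proof.* Let $\mathcal S$ be the strong component, and take any $C=(s,t)\in\mathcal S$. Put $U=An(t)\setminus\{t\}$. A *route* moves within $U$, forward along directed edges or across bidirected edges. The vertices reachable from $s$ by routes form $\mathrm{cl}(C)\setminus\{t\}$.

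We claim that some nonempty route leads from $s$ either back to $s$, or to the lower end $s'$ of a pair $(s',t')\in\mathcal S$ with $t'\not\preceq t$.

Suppose there is no route of the second kind. Then every $C'=(s',t')\in\mathcal S$ that meets $\mathrm{cl}(C)$ has $t'\preceq t$, and hence $\mathrm{cl}(C')\subseteq\mathrm{cl}(C)$. By strong connectivity, this applies to all of $\mathcal S$. Some $C'\ne C$ in $\mathcal S$ needs $C$. Since $t'\prec t$, this means $s\in\mathrm{cl}(C')\subseteq U$. There is therefore a route from $s$ to $C'$ and back, which proves the claim.

Take a shortest route as in the claim. The partners of its endpoints lie outside $U$, so it has the form
$$s\prec u_1\leftrightarrow v_1\prec u_2\leftrightarrow\dots\leftrightarrow v_r\prec u_{r+1}.$$
Its matching pairs are distinct and contain neither endpoint.

If $t$ is ordinary, turn this route into steps as follows. If no $u_i$ lies in $\mathrm{Cap}(t)$, switch from $s$ through $t$ to $u_1$. Otherwise, restart from $s$ through $t$ to the last $u_i$ in the cap. Follow the rest of the route by jumps. If it ends at $s$, the walk collides. If it ends at $s'$, repeat the construction with $(s',t')$.

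Stop as soon as property 2 or 3 holds, or the current vertex belongs to a pair already used. In the last case, the vertex is not the current $t$ and is not in a pair crossed by the current route. The walk therefore collides. ∎

**Lemma D.4.** *The colliding walks with a given $x_0$ and at most $L^2$ steps have total weight at most $n^{-1+o(1)}$.*

*Proof.* Let $u=x_{j+1}$, and let $b$ be the last switch or restart. There are $O(L^2)$ choices for the earlier position of $u$. In each case below, we bound one or two marked steps. By Lemma D.2, each stretch of unmarked steps contributes $\tilde O(1)$, whatever precedes it.

*Case 1: step $j$ is a jump.* The vertex $u$ is fixed before step $b$. We have $y_j\preceq u\preceq y_b$ and $u\notin\mathrm{Cap}(y_b)$. By Lemmas C.1(a,b) and D.1(3), step $b$ has total weight at most $n^{-h(u)+o(1)}$. Step $j$ has total weight at most $\hat qA(u)\le n^{h(u)-1+o(1)}$.

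*Case 2: step $j=b$ is a restart.* Then $u\in\mathrm{Cap}(y_b)$. By Lemma D.1(2), this step has total weight at most $n^{-1+o(1)}$.

*Case 3: step $j=b$ is a switch.* This step has total weight at most $\hat qD(u)$. Let $a$ be the last step that is not a switch, with $a=-1$ if there is none. Then $x_{a+1}\prec\dots\prec x_b\prec u$.

Suppose first that $u=y_k$ for a switch or restart $k$ with $a\le k<b$. Steps $k$ and $b$ together have total weight at most
$$\hat q^2\sum_u\big(|I(x_k,u)|+|\mathrm{Cap}(u)|\big)D(u)=\tilde O(1/n).$$
This uses Lemmas C.1(a,b) and D.1(1), and the bound $D(u)=\tilde O(1)$ for window vertices.

Otherwise $a\ge0$, and $u$ is fixed before step $a$. Indeed, if step $a$ is a jump, then $y_a\prec u$, so $u\ne y_a$. Step $a$ must choose $x_{a+1}\prec u$. Its total weight is at most $n^{h(u)-1+o(1)}$, by Lemma C.1(a) for a jump and Lemma D.1(2) for a restart. Multiplying by $\hat qD(u)\le n^{-h(u)+o(1)}$ completes the proof. ∎

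### D.3 Completing the Upper Bound

Fix a DAG that satisfies these lemmas. Any $r\le L^2+1$ distinct pairs all belong to the matching with probability at most $(1+o(1))q^r$. Sum over $x_0$ in Lemma D.3. The expected number of pairs in nontrivial strong components is at most
$$n^{o(1)}+\tilde O\big(n(1+\eta)^{-L^2}\big)+\tilde O\big(\#\{t:t\text{ is not ordinary}\}\big).$$
For $z<4$, the last term is zero. For $z>4$, it is $\tilde O(n^{1-w^*})$. Apply Markov's inequality and, when $z>4$, let $w^*$ increase to $(1-\sqrt{1-4/z})/2$. ∎

## E The Lower Bound in Theorem 4.2

**Lemma E.1.** *Let $Z_1,\dots,Z_m$, with $m\le n$, be subsets of a finite probability space. Suppose each has measure at least $\mu$, and no point lies in more than $\Delta$ of them. Draw independent points $\xi_1,\dots,\xi_m$, and put an arc $i\to j$ when $\xi_j\in Z_i$. If $\mu m/L\to\infty$, then whp some strong component has at least $\mu m^2/(8\Delta)$ vertices.*

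*Proof.* Consider a union $X$ of $r\ge1$ of the sets, with measure $\pi(X)\ge r\mu/2$. Let $F_X$ be the set of indices $i$ for which at least half the measure of $Z_i$ lies in $X$. Double counting gives $|F_X|\le2\Delta\pi(X)/\mu$.

The following hold except with probability $2e^{-r\mu m/16}$.

- At least $\pi(X)m/2$ of the points lie in $X$.
- If $|F_X|\le m/2$, then $\xi_j\in X$ for some $j\notin F_X$.

There are at most $m^r$ unions for each $r$, so whp both statements hold for all of them.

Take a strong component $T$ with no outgoing arcs. Starting from $X=\emptyset$, add sets $Z_i$ with $i\in T$ for as long as one has less than half its measure in $X$. The result is a union of the above kind, and $T\subseteq F_X$. Every $j$ with $\xi_j\in X$ belongs to $T$. The second statement therefore forces $|F_X|>m/2$, so $\pi(X)\ge\mu m/(4\Delta)$. The first statement now bounds $|T|$. ∎

Let $z>4$. Fix $w$ slightly above $(1-\sqrt{1-4/z})/2$. Then fix $a$ and a small $\varepsilon>0$ with
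$$1/(zw)<a<a+5\varepsilon<1-w.$$

Write the directed graph as the union of independent *base* and *extra* graphs, with parameters $c-1/L$ and $1/L$. The base graph has the same limit $z$. Fix a base graph that satisfies Lemma C.1. Until Step 2, ancestry refers to this graph. Let $\Omega$ be the set of vertices with height in $(a,a+\varepsilon]$, and put $K=\lfloor n^{1-a-3\varepsilon}\rfloor$.

### E.1 Step 1: Many Pairs Have Large Closures

Call a vertex $t$ of type at least $w$ *successful* if both of the following hold.

- It is matched to an ancestor $s_t\in V_2$.
- There is a set $O_t\subseteq V_1$ of at least $K/\tilde O(1)$ vertices whose partners lie in $\Omega\cap\mathrm{cl}(\{s_t,t\})$.

Divide the vertices of type at least $w$ into batches of size $\lceil n^\varepsilon\rceil$, discarding any remainder. We show that a given batch contains a successful vertex with probability $1-n^{-\omega(1)}$.

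Start with the matching unexposed, and run one trial for each batch member that is still unexposed. Exposing a vertex reveals whether it is matched and to whom. Its partner then also counts as exposed.

Each trial keeps a queue. A vertex is *marked* once it has been exposed or queued in this batch. It is *spoiled* if it is marked or has a marked descendant of height at most $a+\varepsilon$. Whether a partner is spoiled is judged just before it is revealed.

The trial for $t$ first exposes $t$. It continues only if the partner is an unspoiled vertex of $V_2$ with a child in $An(t)\cap V_3$. One such child starts the queue. The trial then repeats the following round $K$ times, or until the queue is empty.

1. Remove a vertex from the queue and expose it.
2. If its partner $y$ is an unspoiled ancestor of $t$, queue all vertices of $I(y,t)\setminus\{y\}$ of height at most $a$.
3. In that case, if $I(y,t)\setminus\{y\}$ meets $\Omega$, expose one vertex of the intersection. If its partner is in $V_1$, add that partner to $O_t$.
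4. Delete from the queue any vertex that has become exposed.

All queued vertices, and all vertices chosen from $\Omega$, belong to $\mathrm{cl}(\{s_t,t\})$.

By Lemma C.1(b), the whole batch marks $\tilde O(n^{1-a-2\varepsilon})$ vertices. By Lemma C.1(a), it spoils $\tilde O(n^{1-\varepsilon})$. Given the past, each unexposed vertex is the next revealed partner with probability $(1+o(1))q$. In particular, except with probability $n^{-\omega(1)}$, at least half the batch members get a trial. By Lemma C.1(f), each trial starts its queue with probability at least $1/\tilde O(1)$.

Spoiled partners account for $o(1)$ of the mass, by Lemma C.1(b). The expected number of vertices queued in a round is therefore at least
$$m_t(\lfloor an\rfloor)-qA(t)-o(1)\ \ge\ zwa-o(1).$$
The expected loss in item 4 is $o(1)$. Since $zwa>1$, the queue length $N$ has drift at least some constant $\delta\in(0,1)$. Its increments are bounded in absolute value by some $M=\tilde O(1)$.

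With $\theta=\delta/M^2$, the process $e^{-\theta N}$ is a supermartingale. The queue thus survives $K$ rounds with probability at least $1-e^{-\theta}=1/\tilde O(1)$.

By Lemma C.1(d), $\Omega$ carries mass at least $zw\varepsilon-o(1)$. Together with Lemma C.1(b), this shows that each round enlarges $O_t$ with conditional probability at least $1/\tilde O(1)$. The chance of completing $K$ rounds with fewer than $K/\tilde O(1)$ additions is $n^{-\omega(1)}$.

Each trial therefore succeeds with conditional probability at least $1/\tilde O(1)$, which proves the claim for one batch. By a union bound over batches and Lemma C.1(c), whp there are at least $n^{1-w-\varepsilon-o(1)}$ successful vertices.

### E.2 Step 2: The Large Closures Need One Another

Fix the matching and the sets $O_t$, and reveal the extra edges. Keep a successful $t$ if $s_t$ has an extra parent in $V_1$ and an extra child in $V_3$. These events are independent and have probability $\Theta(L^{-4})$. Whp, the number kept is $m\ge n^{1-w-\varepsilon-o(1)}$.

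For each kept $t$, choose one such parent $y_t$ and one such child $v_t$ uniformly. Given the kept set, the points $\xi_t=(y_t,v_t)$ are independent and uniform on $V_1\times V_3$. Put
$$Z_t=O_t\times(An(t)\cap V_3),$$
where $An(t)$ is taken in the base graph.

If $\xi_{t'}\in Z_t$, the full graph contains
$$x\leftrightarrow y_{t'}\to s_{t'}\to v_{t'}\preceq t\qquad\text{with }x\in\mathrm{cl}(\{s_t,t\}).$$
All these vertices are ancestors of $t$. So $s_{t'}$ lies in the closure, and for $t'\ne t$ the pair of $t$ needs the pair of $t'$.

By Lemma C.1(f), each $Z_t$ has measure at least $\mu=n^{-a-3\varepsilon-o(1)}$. If $y\in O_t$, then the partner of $y$ is a base ancestor of $t$ of height above $a$. By Lemma C.1(c), no point lies in more than $\Delta=\tilde O(n^{1-w-a})$ of the sets $Z_t$.

Since $\mu m\ge n^{\varepsilon-o(1)}$, Lemma E.1 applies. It gives a strong component of size at least
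$$\frac{\mu m^2}{8\Delta}\ \ge\ n^{1-w-5\varepsilon-o(1)}.$$
Let $\varepsilon\to0$, and then let $w$ decrease to $(1-\sqrt{1-4/z})/2$. Together with Appendix D, this proves Theorem 4.2. ∎

## F Proof of Theorem 4.3

We use the following standard fact.

**Lemma F.1.** *On $N$ vertices, suppose all but $o(N^2)$ ordered pairs are arcs independently with probability $p$, where $Np\to\infty$. Then whp one strong component has $(1-o(1))N$ vertices.*

*Proof.* Fix $\delta>0$. By a union bound over $2^N$ cuts, whp every cut with both sides of size at least $\delta N$ is crossed in both directions. A cut between strong components in their topological order is not crossed in both directions. Hence some component has at least $(1-2\delta)N$ vertices. ∎

### F.1 The Optimal Schedule

Condition on the matching. Whp, the rescaled pairs $(s/n,t/n)$ are asymptotically uniform on the triangle $0<s<t<1$. By monotonicity and the bound $\mathrm{opt}(G)\le\lambda n$, it suffices to treat $1<\alpha<\infty$.

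*Upper bound.* By (B3), a pair with $t-s\le(1/\alpha-\varepsilon)n$ has $s\prec t$ with probability $o(1)$. The other pairs contain $\lambda(1-1/\alpha+\varepsilon)^2n+o(n)$ variables. Let $\varepsilon\to0$.

*Lower bound.* Fix a pair $(s,t)$ and a vertex $s'\ge\varepsilon n$, with $s,s'\le t-(1/\alpha+\varepsilon)n$. We claim that $s'\in\mathrm{cl}(\{s,t\})$ with probability $1-o(1)$, uniformly over these choices.

Put $k=\lceil t-(1/\alpha+\varepsilon/2)n\rceil$. By (2), whp $t$ has at least $n/\sqrt L$ ancestors above $k$. Call a vertex up to $k$ *attached* if it has a child among them. Given these ancestors, vertices are attached independently with probability $1-o(1)$, and independently of the edges within $\{1,\dots,k\}$.

Whp $s'$ is attached, and there are $\Theta(n)$ matching pairs $(y_i,x_i)$ of attached vertices with $y_i<\varepsilon n$ and $k-\varepsilon n/2<x_i\le k$. Draw $i\to j$ when $y_i\to x_j$. By Lemma F.1, almost all these pairs lie in one strong component. Whp, that component contains an $x_j$ with $s\to x_j$ and a $y_i$ with $y_i\to s'$. The resulting path from $s$ to $s'$ stays in $An(t)$, which proves the claim.

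Now fix one pair $C_0=(s_0,t_0)$ with $\varepsilon n<s_0<2\varepsilon n$ and $t_0>(1-\varepsilon)n$. Take any pair $(s,t)$ with $s>2\varepsilon n$, $t<(1-\varepsilon)n$ and $t-s>(1/\alpha+\varepsilon)n$. By the claim, it and $C_0$ need each other with probability $1-o(1)$. By Markov's inequality, whp all but $o(n)$ such pairs lie in the strong component of $C_0$. Let $\varepsilon\to0$. ∎

### F.2 The $\mathcal H$-graph

*The case $\alpha<1/2$.* Fix a vertex and condition on its c-component $C$. An $\mathcal H$-edge into $C$ requires an edge $y\to x$ with $x\in C$ and $y\notin C$. It also requires a collider-free path from $y$ to $C$ that avoids this edge. Stop that path at its first vertex in $C$.

Such a path consists of two directed paths, possibly trivial, that start at a common vertex or at the two ends of a bidirected edge. For fixed endpoints, the expected number of these paths is
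$$O(np^2e^{2c}+pe^c+qe^{2c})=\tilde O(e^{2c}/n).$$
Summing over the edge $y\to x$ multiplies this by $O(c)$, and the result tends to zero. So whp only $o(n)$ c-components have an incoming $\mathcal H$-edge, and $\mathrm{hn}(G)=o(n)$.

*The case $\alpha>1/2$.* The configurations found below persist when directed edges are added, so we may assume $\alpha<\infty$. Fix $\delta>0$ with $\alpha(1-2\delta)>1/2$. Call the vertices of height above $1-\delta$ *late*. Two late vertices are *related* if they have a common ancestor through paths whose other vertices are not late.

Two given late vertices are related with probability $1-o(1)$. Indeed, by (2), each whp has at least $\sqrt n$ such ancestors of height above $\delta$. If these two sets are disjoint, each of the first $\lfloor\delta n\rfloor$ vertices independently has a child in both with probability $\Omega(p^2n)$. Since $p^2n^2\to\infty$, whp one of them does.

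Whp there are $\Theta(n)$ matching pairs $(y_i,x_i)$ with $1-\delta<h(y_i)\le1-\delta/2<h(x_i)$. Suppose that $i\ne j$, that $y_i\to x_j$, and that $y_i$ and $x_j$ are related. Deleting edges out of pair $i$ leaves their common ancestor intact. Rule 2 therefore fails, and the $\mathcal H$-graph has an edge from pair $i$ to pair $j$.

Relatedness is independent of the edges between late vertices, and whp it holds for all but $o(n^2)$ choices of $(i,j)$. Lemma F.1 gives an h-node with $\Theta(n)$ variables. ∎
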